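# Conditionally Invariant Components in Domain Adaptation: Short Proofs and Sharper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally invariant components (CICs) are features whose distribution given the label is the same in every domain. The main theorem of Wu, Chen, Ha, and Yu (2025) bounds the excess target risk of IW-CIP, an algorithm that learns such features while correcting for label shift. We give a simpler proof, which follows one function, the difference of two losses, through three inequalities. It needs neither a two-sided uniform deviation bound nor a union bound over the sources. It also proves more: the weight estimation term is halved, and the sampling term is at least halved. Taking differences likewise gives short proofs of their results on failure detection and on JointDIP with linear CICs. For nonlinear CICs, a four-point example shows that their JointDIP statement needs an additional hypothesis, and we identify one that is necessary and sufficient.

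## 1. Introduction

In domain adaptation (DA), a classifier is trained on labeled source data and evaluated on a target distribution whose labels are never seen. A guarantee is possible only if the domains have something in common. One useful assumption is that some representation $\phi(X)$ has the same distribution given $Y$ in all of them (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021). For classifiers built on this representation, the domains differ only in their label proportions, and reweighting removes that difference.

In practice both the representation and the weights must be estimated. Wu, Chen, Ha, and Yu (2025), hereafter WCHY, do this with the importance-weighted conditional invariant penalty (IW-CIP) algorithm. Their main theorem compares its output $\hat h$ with the best conditionally invariant classifier $h^\star$. Their proof carries each of the two classifiers through four notions of risk, which produces seven terms. The sampling error and the weight error are each paid for twice, and the sources are combined by a union bound.

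This duplication can be avoided by subtracting the two losses first. The difference of two $0$-$1$ losses is still bounded by one in absolute value, so the weight error is paid once. The loss of $h^\star$ is a fixed function, so it contributes nothing to the expected sampling error.

### 1.1 Our contributions

First, we prove both main theorems of WCHY (their Section 3.3) under the original hypotheses, with a smaller finite-sample bound. Apart from Jensen's and Markov's inequalities, the only result we quote is the bounded differences inequality.

Second, we reduce their failure detection theorem (their Section 4.1) to a pointwise inequality. This also removes a factor equal to the number of classes from its approximate version.

Lastly, we analyze JointDIP (their Section 4.2.1) through one first-moment identity. We recover parts (a) and (b) of their theorem in full. Part (c) is false as stated, and the identity shows exactly what must be added.

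Section 2 sets up the problem and reviews earlier work. Section 3 states the IW-CIP bounds, Section 4 treats the other two results, and Section 5 concludes. The counterexample is in Appendix A, and the proofs are in Appendices B and C.

## 2. Background and problem setup

This section recalls the setting and the algorithms of WCHY, and then describes where our tools come from.

### 2.1 Domain adaptation problem setup

There are source distributions $P_1,\dots,P_M$ and a target distribution $P_T$ on $\mathbb R^p\times\{1,\dots,L\}$, each giving positive probability to every label. From source $m$ we observe $n_m$ i.i.d. pairs, with empirical distribution $\hat P_m$. Samples from different sources need not be independent.

Let $\Phi$ be a class of maps $\mathbb R^p\to\mathbb R^q$, and let $\mathcal G$ be a class of maps $\mathbb R^q\to\{1,\dots,L\}$. The hypothesis class is $\mathcal H=\{g\circ\phi:g\in\mathcal G,\ \phi\in\Phi\}$. As in WCHY, minimizers are assumed to exist and suprema to be measurable. We write $Pf$ for the expectation of $f$ under $P$, and set

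$$\ell_h(x,y)=\mathbf 1_{h(x)\ne y},\qquad R_m(h)=P_m\ell_h,\qquad R_T(h)=P_T\ell_h .$$

**Definition 1 (Conditional invariance).** A map $\phi$ is *conditionally invariant* if, for every $y$, the law of $\phi(X)$ given $Y=y$ is the same under $P_1,\dots,P_M,P_T$. The *optimal conditionally invariant classifier* $h^\star=g^\star\circ\phi^\star$ minimizes $R_T(g\circ\phi)$ over $g\in\mathcal G$ and conditionally invariant $\phi\in\Phi$.

**Definition 2 (Deviation from conditional invariance).** For $\phi\in\Phi$, let

$$\Psi_\phi=\max_{m,y,y'}\ \sup_{g\in\mathcal G}\ \bigl|P_T\{g(\phi(X))=y'\mid Y=y\}-P_m\{g(\phi(X))=y'\mid Y=y\}\bigr| .$$

In particular, $\Psi_{\phi^\star}=0$.

**Notation.** The true importance weights are $w_m(y)=P_T\{Y=y\}/P_m\{Y=y\}$, and we put $W_m=\|w_m\|_\infty$. Weight vectors are treated as functions of $(x,y)$ that depend only on $y$. The error of estimated weights $\hat w=(\hat w_1,\dots,\hat w_M)\in\mathbb R^{L\times M}$ is

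$$e(\hat w)=\frac1M\sum_{m=1}^M\|w_m-\hat w_m\|_\infty .$$

With $\xi_k$ i.i.d. from $P_m$ and independent uniform signs $\sigma_k$, the Rademacher complexity of the weighted loss class is

$$\mathfrak R_m=\mathbb E\sup_{h\in\mathcal H}\Bigl|\frac1{n_m}\sum_{k=1}^{n_m}\sigma_k\,(w_m\ell_h)(\xi_k)\Bigr| .$$

### 2.2 The DA algorithms

**Finite-sample IW-CIP.** Given $\hat w$, the classifier $\hat h=\hat g\circ\hat\phi$ is defined by

$$(\hat g,\hat\phi)\in\operatorname*{arg\,min}_{g\in\mathcal G,\ \phi\in\Phi}\ \frac1M\sum_{m=1}^M\hat P_m(\hat w_m\ell_{g\circ\phi})+\hat\Lambda_\phi . \tag{1}$$

In WCHY, $\hat\Lambda_\phi$ is a scaled sum of distances between the empirical class-conditional laws of $\phi(X)$ in different sources. Here it may be any data-dependent penalty with values in $[0,\infty)$. WCHY split the data into three parts, and our samples correspond to the part used in (1).

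**Population DIP and JointDIP.** Domain invariant projection (DIP) minimizes $R_1(g\circ\phi)$ subject to $\phi(X)$ having the same law under $P_1$ and $P_T$. JointDIP is given a conditionally invariant map $\phi_{\rm inv}:\mathbb R^p\to\mathbb R^r$. It minimizes the same risk subject to the pair $(\phi(X),\phi_{\rm inv}(X))$ having the same law under $P_1$ and $P_T$. Its output is denoted by $h_{\text{j-DIP}}$.

### 2.3 Related work

**Risk bounds under label shift.** The closest work is WCHY, whose proofs are the only earlier ones we know for these statements. Azizzadenesheli et al. (2019) give an excess risk bound for one source under label shift, also with twice a Rademacher complexity of the weighted loss class. Shui et al. (2021) bound the target risk by weighted empirical risks from several sources, and apply the bounded differences inequality to the pooled sample. The label-by-label comparison of risks in (6) below is the one used by WCHY. A related decomposition appears in Tachet des Combes et al. (2020).

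**Excess losses.** Our probabilistic devices are classical. Working with differences of losses is standard in the study of empirical risk minimization (see Koltchinskii, 2006). So are symmetrization and the fact that a fixed comparator drops out in expectation (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Averaging dependent variables by convexity of the exponential goes back to Hoeffding (1963). Our contribution to the main theorem is to use these devices to shorten its proof and sharpen its conclusion.

**Proxies and mixtures.** Comparing a classifier with a proxy for the labels through the triangle inequality is familiar from Ben-David et al. (2010) and Chuang et al. (2020). Label flipping by DIP was exhibited by Johansson et al. (2019) and Zhao et al. (2019). The use of linear independence of mixture components, in particular of translates, follows Yakowitz and Spragins (1968). WCHY reach a first-moment relation for JointDIP by differentiating characteristic functions. We obtain it directly and keep a term that their argument omits.

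## 3. Target risk guarantees for importance-weighted CIP

We now state the two main theorems. The first compares population risks.

**Theorem 1A.** *For every $h=g\circ\phi\in\mathcal H$ and every $\hat w\in\mathbb R^{L\times M}$,*

$$R_T(h)\le\frac1M\sum_{m=1}^MP_m(\hat w_m\ell_h)+e(\hat w)+\Psi_\phi .$$

This is the statement of WCHY, and we prove it in Appendix B.1. The second theorem is the finite-sample guarantee.

**Theorem 1B.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for every $\hat w\in\mathbb R^{L\times M}$ and every solution of (1),*

$$R_T(\hat h)\le R_T(h^\star)+\hat\Lambda_{\phi^\star}-\hat\Lambda_{\hat\phi}+e(\hat w)+\Psi_{\hat\phi}+\gamma_0, \tag{2}$$

*where*

$$\gamma_0=\frac1M\sum_{m=1}^M\Bigl[2\mathfrak R_m+W_m\sqrt{\frac{2\log(1/\delta)}{n_m}}\Bigr].$$

The proof, in Appendix B.2, takes the function $\ell_{\hat h}-\ell_{h^\star}$ and changes in turn the domain, the measure, and the weights. What remains is controlled by (1).

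The bound of WCHY, which holds with the same probability, is

$$R_T(\hat h)\le R_T(h^\star)+\hat\Lambda_{\phi^\star}+2e(\hat w)+\Psi_{\hat\phi}+\gamma,\qquad
\gamma=\max_m\Bigl[4\mathfrak R_m+2W_m\sqrt{\frac{2\log(M/\delta)}{n_m}}\Bigr]. \tag{3}$$

Since $\hat\Lambda_{\hat\phi}\ge0$ and $\gamma_0\le\gamma/2$, inequality (2) implies (3).

**Remark.** The coefficient of $e(\hat w)$ in (2) cannot be lowered. Take $M=1$, $L=2$, a constant feature map, the two constant classifiers, and zero penalty. Let the source labels be uniform, with $w_1=(1+a,1-a)$ and $\hat w_1=(1-b,1+b)$ for $a,b\in(0,1)$. As $n_1\to\infty$, we have $\gamma_0\to0$, and $\hat h\equiv2$ with probability tending to one. The excess risk is then $a$, while $e(\hat w)=a+b$ and $b$ may be arbitrarily small.

## 4. Other roles of CICs: risk detection and JointDIP

Taking differences also simplifies the remaining two theorems of WCHY. In this section, conditional invariance refers to $P_1$ and $P_T$, and these two domains have the same label distribution.

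### 4.1 Detecting failed DA algorithms

Given a reference classifier $h_{\rm inv}$, write $D_j(h)=P_j\{h(X)\ne h_{\rm inv}(X)\}$ for $j\in\{1,T\}$. These disagreement rates can be estimated without labels.

**Theorem 2.** *If $h_{\rm inv}$ is conditionally invariant, then every classifier $h$ satisfies*

$$\bigl|[R_T(h)-R_1(h)]-[D_T(h)-D_1(h)]\bigr|\le2R_1(h_{\rm inv}). \tag{4}$$

*For an arbitrary $h_{\rm inv}=g\circ\phi\in\mathcal H$, the same holds with $\Psi_\phi$ added to the right side.*

The proof is in Appendix C.1. The additional term in WCHY is $L\Psi_\phi$.

### 4.2 JointDIP under the general anticausal model

**Assumption 1.** In each domain $j\in\{1,T\}$, the label is uniform and $X=f_j(Y)+\epsilon$. The noise $\epsilon$ is independent of $Y$, has mean zero, and has the same law in both domains. The class $\Phi$ consists of all affine maps $\phi(x)=Ax+b$ from $\mathbb R^p$ to $\mathbb R^q$.

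**Theorem 3.** *Under Assumption 1, the following hold.*

*(a) For any source model and any permutation $\pi$ of the labels, there is a target model in which every $\phi$ is feasible for DIP and, for all $y$, the source law of $\phi(X)$ given $Y=y$ equals its target law given $Y=\pi(y)$. If $\pi$ has no fixed point, then $R_T(h)\ge1-R_1(h)$ for every $h$.*

*(b) Let $\phi_{\rm inv}$ be affine and conditionally invariant, with distinct class means. Then every $\phi$ feasible for JointDIP is conditionally invariant. If also $r\le q$, then with $\phi^0_{\rm inv}=(\phi_{\rm inv},0_{q-r})$,*

$$R_T(h_{\text{j-DIP}})\le\min_{g\in\mathcal G}R_T(g\circ\phi^0_{\rm inv}).$$

*In particular, $R_T(h_{\text{j-DIP}})\le R_T(h^\star)$ when $\phi_{\rm inv}=\phi^\star$.*

*(c) Let $\phi_{\rm inv}$ be conditionally invariant. Suppose that for some $a\in\mathbb R^r$ the matrix*

$$C(a)=\Bigl(\mathbb E_{P_1}\bigl[(a^\top\phi_{\rm inv}(X))^k\mid Y=y\bigr]\Bigr)_{0\le k<L,\ 1\le y\le L}$$

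*exists and is invertible. Then a map $\phi(x)=Ax+b$ feasible for JointDIP is conditionally invariant if and only if*

$$\mathbb E_{P_1}\bigl[A\epsilon\,\mathbf 1_{\phi_{\rm inv}(X)\in E}\bigr]=\mathbb E_{P_T}\bigl[A\epsilon\,\mathbf 1_{\phi_{\rm inv}(X)\in E}\bigr]\quad\text{for all Borel }E\subseteq\mathbb R^r. \tag{5}$$

The proof is in Appendix C.2.

WCHY assert conditional invariance in part (c) without assuming (5). Their proof uses that the pair $(\epsilon,\phi_{\rm inv}(X))$ has the same conditional law in both domains, whereas the hypotheses give this only for each member of the pair separately. Appendix A shows that the conclusion can fail. Condition (5) does hold whenever $\phi_{\rm inv}$ is a function of an affine conditionally invariant map, which covers all the examples in their Appendix A.3.

## 5. Discussion

The IW-CIP guarantee rests on one change of measure and one upper tail bound, provided that the comparator's loss is subtracted at the start. The form of the penalty plays no part. It matters only when one goes on to bound $\hat\Lambda_{\phi^\star}$, $e(\hat w)$ and $\Psi_{\hat\phi}$ under further assumptions, and any such bounds can be substituted into (2). For JointDIP, our counterexample uses discrete noise, as the model permits. We have not determined whether (5) can be dropped for Gaussian noise.

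## Appendix A. An example in which JointDIP flips the labels

We show that Theorem 3(c) needs condition (5), even for the minimizer of JointDIP. Take $L=p=2$ and $q=r=1$, and let $\mathcal G$ contain only $g(z)=1+\mathbf 1_{z>0}$. Let $S=2Y-3$ be the label written as a sign, and let $\eta$ be an independent uniform sign. Define the source and target covariates by

$$X=(S+\eta,\ S),\qquad X'=(-S+\eta,\ 2S+1).$$

Assumption 1 holds with $\epsilon=(\eta,0)$. Put $\phi_{\rm inv}(x)=\operatorname{sign}(x_2)\mathbf 1_{x_1=0}$. The four equally likely outcomes are as follows.

| $S$ | $\eta$ | $(X_1,\phi_{\rm inv}(X))$ | $(X'_1,\phi_{\rm inv}(X'))$ |
|---|---|---|---|
| $-1$ | $-1$ | $(-2,0)$ | $(0,-1)$ |
| $-1$ | $1$ | $(0,-1)$ | $(2,0)$ |
| $1$ | $-1$ | $(0,1)$ | $(-2,0)$ |
| $1$ | $1$ | $(2,0)$ | $(0,1)$ |

Given $S$, the value of $\phi_{\rm inv}$ is uniform on $\{0,S\}$ in both domains. Hence $\phi_{\rm inv}$ is conditionally invariant. Its class means are $-1/2$ and $1/2$, so $C(1)$ is invertible.

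A feasible map $\phi(x)=\alpha x_1+\beta x_2+b$ has the same mean in both domains, which forces $\beta=0$. Conversely, every map with $\beta=0$ is feasible, because the last two columns contain the same four points.

In either domain, a classifier that uses only $x_1$ incurs error $1/4$ on the event $x_1=0$. The JointDIP solutions are therefore exactly the feasible classifiers that predict $1$ at $x_1=-2$ and $2$ at $x_1=2$, such as $g(x_1)$. Each has source risk $1/4$ and target risk $3/4$. There is no label shift, so none of them has a conditionally invariant feature map.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1A

Let $h=g\circ\phi\in\mathcal H$. Conditioning on the label gives

$$P_T\ell_h-P_m(w_m\ell_h)=\sum_yP_T\{Y=y\}\bigl[P_m\{h(X)=y\mid Y=y\}-P_T\{h(X)=y\mid Y=y\}\bigr].$$

The right side is an average of numbers in $[-\Psi_\phi,\Psi_\phi]$, so

$$|P_T\ell_h-P_m(w_m\ell_h)|\le\Psi_\phi . \tag{6}$$

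Now use the pointwise bound $w_m\ell_h\le\hat w_m\ell_h+\|w_m-\hat w_m\|_\infty$ and average over $m$. ∎

### B.2 Proof of Theorem 1B

We use the bounded differences inequality in its exponential form (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c$, then

$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{t^2nc^2/8}\qquad\text{for all }t\ge0. \tag{7}$$

Define

$$d_h=\ell_h-\ell_{h^\star},\qquad Z_m=\sup_{h\in\mathcal H}\,(P_m-\hat P_m)(w_md_h).$$

Note that $|d_h|\le1$ and that $Z_m$ does not involve $\hat w$.

**The deterministic bound.** For every $m$,

$$
\begin{aligned}
R_T(\hat h)-R_T(h^\star)=P_Td_{\hat h}
&\le P_m(w_md_{\hat h})+\Psi_{\hat\phi}\\
&\le\hat P_m(w_md_{\hat h})+Z_m+\Psi_{\hat\phi}\\
&\le\hat P_m(\hat w_md_{\hat h})+\|w_m-\hat w_m\|_\infty+Z_m+\Psi_{\hat\phi}.
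\end{aligned}
$$

The three steps use (6) with $\Psi_{\phi^\star}=0$, the definition of $Z_m$, and $|d_{\hat h}|\le1$. By (1), the average over $m$ of $\hat P_m(\hat w_md_{\hat h})$ is at most $\hat\Lambda_{\phi^\star}-\hat\Lambda_{\hat\phi}$. Thus (2) holds on the event $\frac1M\sum_mZ_m\le\gamma_0$.

**The probability of this event.** The term $(P_m-\hat P_m)(w_m\ell_{h^\star})$ does not depend on $h$ and has mean zero, so it drops out of $\mathbb EZ_m$. Let $(\xi_k')$ be an independent copy of the $m$-th sample $(\xi_k)$. Jensen's inequality, followed by swapping $\xi_k$ and $\xi_k'$ whenever $\sigma_k=-1$, gives

$$\mathbb EZ_m=\mathbb E\sup_h(P_m-\hat P_m)(w_m\ell_h)\le\mathbb E\sup_h\frac1{n_m}\sum_k\sigma_k\bigl[(w_m\ell_h)(\xi_k')-(w_m\ell_h)(\xi_k)\bigr]\le2\mathfrak R_m .$$

Changing one observation changes $Z_m$ by at most $2W_m/n_m$. Put $s_m=W_m/\sqrt{n_m}$ and $U_m=(Z_m-2\mathfrak R_m)/s_m$. Then (7) yields $\mathbb Ee^{tU_m}\le e^{t^2/2}$ for $t\ge0$.

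By convexity of the exponential, the weighted average $U=\sum_ms_mU_m/\sum_ms_m$ satisfies the same bound. Markov's inequality now gives $\mathbb P\{U>t\}\le e^{-t^2/2}$. For $t=\sqrt{2\log(1/\delta)}$, this probability is at most $\delta$, and $\{U\le t\}$ is exactly the event $\frac1M\sum_mZ_m\le\gamma_0$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

The function $u(x,y)=\mathbf 1_{h(x)\ne y}-\mathbf 1_{h(x)\ne h_{\rm inv}(x)}$ vanishes when $h_{\rm inv}(x)=y$, so $|u|\le\ell_{h_{\rm inv}}$. The left side of (4) is therefore

$$|P_Tu-P_1u|\le R_T(h_{\rm inv})+R_1(h_{\rm inv}).$$

The two risks are equal if $h_{\rm inv}$ is conditionally invariant. If $h_{\rm inv}=g\circ\phi\in\mathcal H$, they differ by at most $\Psi_\phi$, by (6) with $w_1\equiv1$. ∎

### C.2 Proof of Theorem 3

**Part (a).** Set $f_T(\pi(y))=f_1(y)$. If $(X,Y)\sim P_1$, then $(X,\pi(Y))\sim P_T$, which gives both feasibility and the identity of conditional laws. If $\pi$ has no fixed point, then $h(X)=Y$ implies $h(X)\ne\pi(Y)$, which gives the risk bound.

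**An identity for parts (b) and (c).** All the claims concern distributions, so we may generate both domains from one pair $(Y,\epsilon)$:

$$X=f_1(Y)+\epsilon,\qquad X'=f_T(Y)+\epsilon,\qquad V=\phi_{\rm inv}(X),\qquad V'=\phi_{\rm inv}(X').$$

Let $\mu_y$ be the common law of $V$ and $V'$ given $Y=y$. For a feasible $\phi(x)=Ax+b$, put $\Delta_y=A(f_T(y)-f_1(y))$. Since $\phi(X')=\phi(X)+\Delta_Y$, the map $\phi$ is conditionally invariant exactly when every $\Delta_y$ is zero.

Feasibility gives $\mathbb E[\phi(X)\mathbf 1_{V\in E}]=\mathbb E[\phi(X')\mathbf 1_{V'\in E}]$ for every Borel set $E$. Expanding both sides, we obtain

$$\frac1L\sum_{y=1}^L\Delta_y\,\mu_y(E)=\mathbb E\bigl[A\epsilon\,(\mathbf 1_{V\in E}-\mathbf 1_{V'\in E})\bigr]. \tag{8}$$

**Part (b).** Let $B$ be the linear part of $\phi_{\rm inv}$, and let $v_y$ be the mean of $\mu_y$. Then $V=V'=v_Y+B\epsilon$, so (8) says that $\sum_y\Delta_y\mu_y=0$. Integrating $e^{it^\top v}$ gives

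$$\chi(t)\sum_y\Delta_ye^{it^\top v_y}=0,\qquad\text{where }\chi(t)=\mathbb Ee^{it^\top B\epsilon}.$$

Choose $t$ so that the numbers $t^\top v_y$ are distinct. Since $\chi$ is continuous and $\chi(0)=1$, we can shrink $t$ until $\chi(kt)\ne0$ for $0\le k<L$ and $|t^\top v_y|<1$ for all $y$. The numbers $z_y=e^{it^\top v_y}$ are then distinct, and $\sum_y\Delta_yz_y^k=0$ for $0\le k<L$. This Vandermonde system forces every $\Delta_y$ to vanish.

Consequently, source and target risks agree for every feasible classifier, so JointDIP minimizes the target risk among them. The map $\phi^0_{\rm inv}$ belongs to $\Phi$ and is feasible because $V=V'$. Both risk bounds follow.

**Part (c).** By (8), condition (5) is equivalent to $\sum_y\Delta_y\mu_y=0$. This holds if every $\Delta_y$ is zero. Conversely, if it holds, integrating $(a^\top v)^k$ for $0\le k<L$ gives $C(a)(\Delta_1,\dots,\Delta_L)^\top=0$, so every $\Delta_y$ is zero. ∎

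Finally, the proof of (b) shows that an affine conditionally invariant map takes the same value at $X$ and $X'$. If $\phi_{\rm inv}$ is a function of such a map, then $V=V'$ and (5) holds, as claimed in Section 4.2.
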